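# Minimax Optimal Regression under Personalized Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized differential privacy (DP) gives each data point its own privacy level $\varepsilon_i$. Acharya, Boenisch, Naidu and Ziani proved the first accuracy guarantee for ridge regression in this model, but the best achievable accuracy has remained unknown. We determine it up to universal constants. Suppose the features lie in $[0,1]^d$ with second-moment matrix at least $\mu I$, where $\mu\le1/4$, the label noise is Gaussian of scale $\sigma$, and the coefficient vector has norm at most $B$. The minimax mean squared error is then $\Theta(\min\{B^2,\sigma^2t_*^2\})$, where $t_*\sum_i\min(\varepsilon_i,t_*)=d/\mu$, provided $1/t_*$ exceeds a squared logarithm of the parameters. The upper bound also holds for fixed designs. Even with a common budget, it removes a factor $d$ from the best privacy term we know for bounded features under pure DP. The result is statistical: our estimator is not known to run in polynomial time.

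## 1 Introduction

People who contribute data to a study do not all want the same protection. Standard DP (Dwork et al., 2006) offers one privacy level, so the analyst must adopt the strictest request or discard data. Personalized DP meets each request separately.

Acharya et al. (2024) studied ridge regression in this model. Their algorithm, PDP-OP, uses weights $w_i=\varepsilon_i/\mathcal E$, where $\mathcal E=\sum_i\varepsilon_i$, and perturbs the weighted ridge solution. Let $\mu=\lambda_{\min}(\sum_iw_ix_ix_i^\top)$, and let $B_\lambda$ bound the norm of that solution. Their main theorem states that, with probability $1-\delta$,
$$
\|\hat\theta-\theta^*\|\le \frac{\lambda\|\theta^*\|}{\lambda+\mu}+\frac{2\sqrt d\,(1+\sqrt dB_\lambda)}{\lambda\mathcal E}\Big(d+\sqrt{2d/\delta}\Big)+\frac{\sigma}{\lambda}\sqrt{2d/\delta}\,\|w\| .
$$
They give no lower bound. Cyffers and Ziani (2026) note that optimal, or even near-optimal, personalized estimators for linear regression are still uncharacterized.

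In this paper we give such a characterization. Our contributions are as follows:

- We introduce a new algorithm in Section 3, and prove in Section 3.1 that it satisfies pure personalized DP for both features and labels.
- We prove an accuracy bound without logarithmic factors in Section 3.2, and a matching lower bound in Section 3.3.
- We compare with earlier work in Section 4. When privacy dominates the error, PDP-OP needs a total budget of order $Bd^{3/2}/(\mu\alpha^2)$ to reach a small error $\alpha$. The optimal order is $\sigma d/(\mu\alpha)$.

## 2 Preliminaries and Related Work

**Personalized Privacy.** We use the definition of Alaggan et al. (2015) and Jorgensen et al. (2015). Budgets are public.

**Definition 2.1 (Personalized DP).** Call two datasets *$i$-neighbors* if they agree outside record $i$. An algorithm $\mathcal M$ is *$\varepsilon_i$-DP for point $i$* if $\Pr[\mathcal M(D)\in O]\le e^{\varepsilon_i}\Pr[\mathcal M(D')\in O]$ for all $i$-neighbors $D,D'$ and all measurable $O$.

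Optimal rates have mainly been studied for mean estimation (Fallah et al., 2024; Chaudhuri et al., 2025; Dong and Ge, 2026). From that literature we take the idea of capping the budgets at a common threshold.

**Private Regression.** With a common budget and bounded features, the standard pure-DP methods are output and objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012) and the $K$-norm gradient mechanism (Reimherr and Awan, 2019). Better dependence on the dimension is known for Gaussian features (Asi et al., 2023; Anderson et al., 2025). It is also known under approximate DP (Cai et al., 2021; Brown et al., 2024). The bounded-leverage guarantee of Brown et al. is the closest to ours in its assumptions on the design.

**Techniques We Build On.** Our algorithm iterates the exponential mechanism (McSherry and Talwar, 2007) with shrinking clipping windows, as in Biswas et al. (2020). Its last step combines the privacy of posterior sampling (Dimitrakakis et al., 2013; Wang et al., 2015) with Bayesian inference from a privatized output (Williams and McSherry, 2010).

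The analysis uses the geometric Brascamp–Lieb inequality (Ball, 1989), the interval-intersection form of the method of Lepski (1990), and the principle that privacy permits data reuse (Dwork et al., 2015). The lower bound adapts the van Trees argument (Gill and Levit, 1995), which Cai et al. (2024) used under privacy constraints.

## 3 Algorithms and Guarantees for Optimal Personalized Regression

**Our Setup.** The dataset consists of $n$ records $(x_i,y_i)$ with $\|x_i\|\le\sqrt d$ and $y_i\in\mathbb R$. This includes features in $[0,1]^d$. Norms are Euclidean, $\|u\|_A^2=u^\top Au$, and $[u]_r$ denotes $u$ clipped to $[-r,r]$. The letter $C$ denotes universal constants.

The algorithm receives bounds $B,\sigma>0$ and a cap $t>0$. Define
$$
a_i=\min(\varepsilon_i,t),\qquad S=S(t)=\sum_ia_i,\qquad L=L(t)=\log(e+S+SB/\sigma).
$$
We call $t$ *admissible* if $tS\ge d$ and $tL^2\le c_0$. The universal constants $c_0\le1/5$ and $C_0\ge1$ are fixed in Appendix A.1.

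**Our Main Algorithm.** Output perturbation must hide a record's influence in every direction at once. We instead limit its influence through the single number $x_i^\top\theta$. A sequence of exponential mechanisms clips this prediction to smaller and smaller windows. Someone who knew the features could recover $\theta^*$ from the resulting transcript. The features are private, but one posterior sample recovers $\theta^*$ nearly as well and preserves privacy.

Let $\gamma=\sigma\sqrt{2/d}$ and $b=B/\gamma$. For $j\ge1$, set
$$
s_j=C_0t\,100^j,\quad \eta_j=100^{-4j},\quad T_j=\sqrt{6\log(1/\eta_j)},\quad \rho_j=T_js_j,\quad \tau_j=96\rho_{j+1},\quad K_j=\tau_j+T_{j+1}.
$$
Let $J\ge2$ be the least integer with $100^J\ge\sqrt d$ and $s_J\ge(d+1)b\sqrt{tS}$. Set
$$
\lambda_0=\eta_J/s_J^2,\qquad M_j^2=2T_J^2s_j^2+4K_j\tau_j,\qquad q_j(u)=\min(u^2,M_j^2).
$$
Stage $j$ uses the clipped least-squares loss
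$$
\ell_j(u,r)=\tfrac12q_j(u)-[r]_{K_j}[u]_{\tau_j}.
$$

**Algorithm 1 (Personalized-DP Multiscale Sampling).**

*Inputs:* the dataset, the budgets, $B$, $\sigma$, and an admissible $t$. *Output:* a private estimator $\hat\theta$.

1. Independently draw $W$ uniformly from the ball of radius $db$, $V$ uniformly from $[0,1/2]$, and $g_i\sim N(0,1)$. Set
$$\tilde x_i=x_i/\sqrt d,\qquad \tilde y_i=y_i/(\sqrt2\sigma)+\tilde x_i^\top W+\sqrt V g_i .$$
2. Set $\theta_J=0$. For $j=J-1,\dots,1$, draw $\theta_j\in\mathbb R^d$ with density proportional to
$$\exp\Big(-\lambda_0\|\theta\|^2-\frac t{s_j^2}\sum_ia_i\,\ell_j\big(\tilde x_i^\top(\theta-\theta_{j+1}),\ \tilde y_i-\tilde x_i^\top\theta_{j+1}\big)\Big).$$
Write $p(o\mid\tilde X,\tilde y)$ for the density of the transcript $o=(\theta_1,\dots,\theta_{J-1})$.
3. Let $\Pi$ be the uniform prior on pairs $(\vartheta,v)$ with $\|\vartheta\|\le(d+1)b$ and $v\in[0,1]$. Draw $(\theta^\circ,v^\circ)$ from the posterior for the likelihood
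$$m_{\tilde X}(o\mid\vartheta,v)=\mathbb E_{\xi\sim N(0,vI_n)}\,p(o\mid\tilde X,\tilde X\vartheta+\xi).$$
4. Return $\hat\theta=\gamma(\theta^\circ-W)$.

**Remark 3.1.** The prior is only a device. The random shifts $W$ and $V$ turn an average-case guarantee under $\Pi$ into a guarantee for each fixed coefficient vector and noise level.

### 3.1 Privacy Guarantees

Privacy requires no statistical model and no bound on the labels.

**Theorem 3.2.** *For admissible $t$, Algorithm 1 is $\min(\varepsilon_i,t)$-DP for every point $i$.*

*Proof Sketch.* Each loss is bounded, and Step 2 costs point $i$ at most $a_i/3$ in total. The likelihood in Step 3 inherits this stability with respect to $x_i$, so the posterior sample costs at most $2a_i/3$. Appendix A.1 contains the full proof.

### 3.2 Accuracy Guarantees

For accuracy we use the linear model of Acharya et al. (2024).

**Assumption 3.3.** The labels are $y_i=x_i^\top\theta^*+Z_i$, with $\|\theta^*\|\le B$. The $Z_i$ are i.i.d. $N(0,\sigma_0^2)$, independent of the features, for an unknown $\sigma_0\in[0,\sigma]$.

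**Theorem 3.4 (Accuracy of $\hat\theta$).** *Let $t$ be admissible and let Assumption 3.3 hold. Put $w_i=a_i/S$ and $\Sigma_w=\sum_iw_ix_ix_i^\top$. For every fixed design with $\lambda_{\min}(\Sigma_w)\ge d/(tS)$,*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le C\sigma^2t^2,\qquad \mathbb E\|\hat\theta-\theta^*\|_{\Sigma_w}^2\le C\sigma^2\,\frac{dt}{S}.
$$
*In particular, $\|\hat\theta-\theta^*\|\le C\sigma t/\sqrt\delta$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.2.

The bound has no regularization bias and does not involve the largest eigenvalue of the design. The whole error, including the part due to privacy, scales with $\sigma$. The norm bound $B$ enters only through the logarithm in the admissibility condition.

### 3.3 Optimality Guarantees

Fix $0<\mu\le1/4$. Consider i.i.d. features from an unknown distribution on $[0,1]^d$ with $\mathbb Exx^\top\succeq\mu I$, and labels satisfying Assumption 3.3. Let $\mathcal R$ be the minimax value of $\mathbb E\|\hat\theta-\theta^*\|^2$ over algorithms that are $\varepsilon_i$-DP for every $i$. Let $t_*$ be the unique solution of
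$$
t_*\sum_i\min(\varepsilon_i,t_*)=d/\mu .
$$

**Theorem 3.5 (Minimax rate).** *For all budgets such that $t_*L(t_*)^2\le c_0/8$,*
$$
\tfrac1{400}\min\{B^2,\sigma^2t_*^2\}\ \le\ \mathcal R\ \le\ C\min\{B^2,\sigma^2t_*^2\}.
$$
*The lower bound requires only $t_*\le1$.*

*Proof.* See Appendix A.3.

The budgets therefore affect the rate through one number. Everyone with $\varepsilon_i>t_*$ can be given privacy level $O(t_*)$ without changing the rate. Appendix A.3 also shows that some logarithmic condition on $1/t_*$ is necessary for the upper bound.

## 4 Comparisons

The comparisons below are analytical, and assume the sample-size conditions of Section 3.

### 4.1 Improvements for standard Differential Privacy

If all budgets equal $\varepsilon$, then $t_*=\max\{\sqrt{d/(\mu n)},\,d/(\mu n\varepsilon)\}$. Our root mean squared error is
$$
O\Big(\sigma\sqrt{\frac d{\mu n}}+\frac{\sigma d}{\mu n\varepsilon}\Big).
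$$
Objective perturbation and the $K$-norm gradient mechanism perturb the gradient by a vector of norm about $d^{3/2}/\varepsilon$, for residuals of order one. Their privacy term is thus $d^{3/2}/(\mu n\varepsilon)$, which is larger by $\sqrt d$.

Asi et al. (2023) and Anderson et al. (2025) obtain linear dependence on $d$ up to logarithms, but assume Gaussian features. Brown et al. (2024) allow general designs, but use $(\varepsilon,\delta)$-DP and pay a factor $\sqrt{\log(1/\delta)}$. To our knowledge, the displayed rate was not known under pure DP for general bounded features. The last two works have the advantage of polynomial running time.

### 4.2 Comparison to Acharya et al. (2024)

Take $\mu$ and $\mathcal E$ as in the introduction, and suppose all budgets are at most $t=d/(\mu\mathcal E)$. The two algorithms then use the same weights, and Theorem 3.4 gives mean squared error
$$C\sigma^2d^2/(\mu\mathcal E)^2 .$$

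No better analysis of PDP-OP can match this. Its added noise is independent and centered, with second moment at least $4d^3/(\lambda\mathcal E)^2$. If $\theta^*$ is a bottom eigenvector of $\Sigma_w$ of norm $B$, its bias has norm $B\lambda/(\lambda+\mu)$. Treating $\lambda\ge\mu$ and $\lambda<\mu$ separately, its mean squared error for every $\lambda$ is at least
$$
\frac{B^2\lambda^2}{(\lambda+\mu)^2}+\frac{4d^3}{(\lambda\mathcal E)^2}\ \ge\ \min\Big\{\frac{B^2}4,\ \frac{2Bd^{3/2}}{\mu\mathcal E}\Big\}.
$$

## 5 Conclusion and Future Work

We determined the minimax rate of linear regression with bounded features under personalized DP, above a sample-size threshold. Three questions remain.

- Can the rate be attained efficiently? Algorithm 1 samples from densities that are not log-concave, and its constants are very large.
- Can the Gaussian noise assumption, which Step 3 uses, be removed?
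- Can an algorithm adapt to $\mu$ and $\sigma$ without being given bounds on them?

## A Proof of Main Results

### A.1 Full Proof of Theorem 3.2

**Lemma A.1.** *For suitable universal $c_0$ and $C_0$, replacing $(\tilde x_i,\tilde y_i)$ changes $p(o\mid\tilde X,\tilde y)$ by a factor of at most $e^{a_i/3}$.*

*Proof.* The loss $\ell_j$ takes values in an interval of length $M_j^2/2+2K_j\tau_j\le M_j^2$. Including normalization, the log-density of stage $j$ therefore changes by at most $2ta_iM_j^2/s_j^2$.

Since $\tau_j=9600\,T_{j+1}s_j$ and $T_j^2=24j\log100$, we have $M_j^2/s_j^2\le CJ+Cj/s_j$ for $j<J$. Admissibility gives $d\le S$ and $1/t\le S$, so $J\le CL$. Hence
$$
2t\sum_{j<J}M_j^2/s_j^2\le CtJ^2+\frac C{C_0}\sum_{j\ge1}j\,100^{-j}\le Cc_0+C/C_0 ,
$$
where $C$ does not depend on $c_0$ or $C_0$. Choose these two constants so that the right side is at most $1/3$. ∎

**Implications for privacy.** Condition on the randomness of Step 1, which then maps $i$-neighbors to $i$-neighbors. By Lemma A.1, Step 2 is $a_i/3$-DP for point $i$.

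Let $\tilde X$ and $\tilde X'$ differ only in row $i$. For all $\vartheta$ and $\xi$, the datasets $(\tilde X,\tilde X\vartheta+\xi)$ and $(\tilde X',\tilde X'\vartheta+\xi)$ are $i$-neighbors. Thus $m_{\tilde X}$ and $m_{\tilde X'}$ agree pointwise within a factor $e^{a_i/3}$. For every $o$, the two posteriors then agree within $e^{2a_i/3}$. Composition and post-processing prove the theorem. ∎

### A.2 Proof of Theorem 3.4

**Preliminaries.** We use four standard facts.

**(F1) Geometric Brascamp–Lieb (Ball, 1989).** Suppose unit vectors $u_i$ and numbers $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I_d$. Then, for integrable $f_i\ge0$,
$$\int_{\mathbb R^d}\prod_if_i(u_i^\top x)^{c_i}dx\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.$$

**(F2) Gibbs variational principle.** For a probability density $p$, we have $-\log\int e^{-F}\le\int(F+\log p)p$, with equality when $p\propto e^{-F}$.

**(F3) Sub-Gaussian tails.** Say that $Y$ has *proxy* $\nu$ if $\mathbb Ee^{uY}\le e^{\nu u^2/2}$ for all $u$. Then $\mathbb EY^2\le\nu$ and $\Pr[|Y|>r]\le2e^{-r^2/(2\nu)}$. Integrating the tail gives
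$$\mathbb EY^2\mathbf 1\{|Y|>r\}\le(2r^2+4\nu)e^{-r^2/(2\nu)}\le8\nu e^{-r^2/(4\nu)}.$$

**(F4) Privacy limits dependence.** Let $Y$ be an input of a mechanism, independent of its other inputs. Suppose that changing $Y$ changes the law of the output $O$ by a factor of at most $e^\epsilon$, where $\epsilon\le1$. By Bayes' rule, the law of $Y$ given $O$ has density in $[e^{-\epsilon},e^\epsilon]$ relative to the law of $Y$. Consequently,
$$|\mathbb E[f(Y)\mid O]-\mathbb Ef(Y)|\le2\epsilon\,\mathbb E|f(Y)|.$$

Until the end of Lemma A.5 we drop the tildes and fix $(\vartheta,v)$ in the support of $\Pi$. We study Step 2 on labels $y_i=x_i^\top\vartheta+\xi_i$, with $\xi_i$ i.i.d. $N(0,v)$. The hypotheses on the design become
$$
\|x_i\|\le1,\qquad H:=t\sum_ia_ix_ix_i^\top\succeq I .
$$
Points with $x_i=0$ have no effect, and we omit them. Define
$$
z_i(\theta)=x_i^\top(\theta-\vartheta),\qquad \chi_j(z)=q_j(z)\big(\eta_j+\mathbf 1\{|z|>\rho_j\}\big),\qquad \Psi_j(\theta)=t\sum_ia_i\chi_j(z_i(\theta)).
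$$
The potential $\Psi_j$ charges little for prediction errors below $\rho_j$ and much more for larger ones. We will bound $\mathbb E\Psi_j(\theta_j)$ by downward induction on $j$.

**An ideal stage.** Fix $j<J$ and omit the subscript $j$. Put
$$\omega_i=ta_i/s^2\le\sqrt\eta\le10^{-4},\qquad \zeta_i=[\xi_i]_K .$$
Note that $M\ge2\tau\ge4\rho$. If the stage were centered at $\vartheta$, its exponent would be $-U$, where
$$
U(\theta)=\lambda_0\|\theta\|^2+\sum_i\omega_i\big(\tfrac12q(z_i)-\zeta_i[z_i]_\tau\big).
$$
Let $\Phi=\Psi/(4s^2)=\frac14\sum_i\omega_i\chi(z_i)$, and define
$$N_-=\int e^{-U+\Phi},\qquad N_+=\int e^{-U-\Phi}.$$

**Lemma A.2.** $\mathbb E\log(N_-/N_+)\le15\eta d$.

*Proof.* Define
$$
P=H/s^2,\qquad Q=vP^{-1/2}\Big(\sum_i\omega_i^2x_ix_i^\top\Big)P^{-1/2},\qquad \Gamma=\tfrac d2\log(2\pi)-\tfrac12\log\det P .
$$
Then $0\preceq Q\preceq\sqrt\eta\,I$. We compare both logarithms with $\Gamma+\frac12\operatorname{tr}Q$.

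*Upper bound on $N_-$.* The variable $\zeta_i$ is symmetric and $|\zeta_i|\le|\xi_i|$, so it has proxy $v$. Also $[z]_\tau^2\le q(z)$. Let
$$\omega_i'=\omega_i(1-v\omega_i-\eta/2)\ge\tfrac56\omega_i .$$
By independence, $\mathbb Ee^{-U+\Phi}$ is at most $e^{-\lambda_0\|\theta\|^2}$ times a product over $i$. The $i$th factor is $e^{-\omega_i'z_i^2/2}$ if $|z_i|\le\rho$. Otherwise it is $e^{-(\omega_i'/2-\omega_i/4)q(z_i)}\le e^{-\omega_i'q(z_i)/5}$.

Set
$$P'=\sum_i\omega_i'x_ix_i^\top,\qquad h_i'=x_i^\top P'^{-1}x_i\le\tfrac65s^2,\qquad c_i=\omega_i'h_i' .$$
The unit vectors $u_i=P'^{-1/2}x_i/\sqrt{h_i'}$ satisfy $\sum_ic_iu_iu_i^\top=I$, and so $\sum_ic_i=d$. In particular, $\|\theta\|^2\ge\sum_ic_i(x_i^\top\theta)^2/d$. It follows that $\mathbb Ee^{-U+\Phi}\le\prod_if_i(z_i)^{c_i}$, where
$$
f_i(z)=\begin{cases}\exp\big(-z^2/(2h_i')\big),&|z|\le\rho,\\ \exp\big(-q(z)/(5h_i')-\lambda_0(z+x_i^\top\vartheta)^2/d\big),&|z|>\rho.\end{cases}
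$$
Substituting $\theta=\vartheta+P'^{-1/2}x$ and applying (F1) gives
$$
\mathbb EN_-\le\frac{(2\pi)^{d/2}}{\sqrt{\det P'}}\prod_i\Big(\frac{\int f_i}{\sqrt{2\pi h_i'}}\Big)^{c_i}.
$$

The map $h\mapsto h^{-1/2}e^{-q/(5h)}$ increases for $h\le2q/5$. For $|z|>\rho$ we have $q(z)\ge\rho^2\ge3s^2$, so there we may replace $h_i'$ by $6s^2/5$. Thus
$$
\frac{\int f_i}{\sqrt{2\pi h_i'}}\le1+\frac1{\sqrt{2\pi}\,s}\int_{|z|>\rho}e^{-z^2/(6s^2)}dz+e^{-M^2/(6s^2)}\sqrt{\frac d{\lambda_0s^2}}\le1+5\eta .
$$
Indeed, the middle term is at most $2\sqrt3e^{-T^2/6}\le4\eta$. For the last term, $e^{-M^2/(6s^2)}\le\eta_J^2$ and $\sqrt{d/(\lambda_0s^2)}\le100^{4J}=1/\eta_J$.

Next, $P'=P^{1/2}(I-Q-\frac\eta2I)P^{1/2}$. Since $-\log(1-x)\le x+x^2$ on $[0,1/2]$,
$$-\tfrac12\log\det\big(I-Q-\tfrac\eta2I\big)\le\tfrac12\operatorname{tr}Q+\eta d .$$
Jensen's inequality now yields
$$
\mathbb E\log N_-\le\Gamma+\tfrac12\operatorname{tr}Q+6\eta d.\tag{1}
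$$

*Lower bound on $N_+$.* Let $h_i=x_i^\top P^{-1}x_i\le s^2$, so that $\sum_i\omega_ih_i=d$. Given $\xi$, apply (F2) to the law of
$$
\theta=\vartheta+G+g,\qquad G=P^{-1}\sum_i\omega_i\zeta_ix_i,\qquad g\sim N(0,P^{-1}),
$$
with $g$ independent of $\xi$. This law has entropy $\Gamma+d/2$. Write $r(z)=z-[z]_\tau$. Since $q(z)\le z^2$,
$$
\mathbb E\log N_+\ge\Gamma+\frac d2-\mathbb E\Big[\sum_i\omega_i\big(\tfrac12z_i^2-\zeta_iz_i\big)+\lambda_0\|\theta\|^2+\Phi+\sum_i\omega_i\zeta_ir(z_i)\Big].
$$
For every vector $u$, the variable $u^\top(G+g)$ has proxy $(1+\sqrt\eta)\,u^\top P^{-1}u\le\frac32u^\top P^{-1}u$. We bound the four terms in turn.

- The first equals $\frac12g^\top Pg-\frac12G^\top PG$. By (F3) and $K\ge T$, we have $\mathbb E\zeta_i^2\ge v-8\eta$. Also $\operatorname{tr}Q=v\sum_i\omega_i^2h_i$ and $\sum_i\omega_i^2h_i\le\sqrt\eta\,d$. The expectation is therefore at most $d/2-\frac12\operatorname{tr}Q+\eta d$.
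- Since $\|\vartheta\|\le s_J$, the second has expectation at most $\lambda_0(s_J^2+\frac32ds^2)\le3\eta d$.
- By (F3), $\mathbb E\chi(z_i)\le\frac32\eta h_i+12h_ie^{-T^2/6}\le14\eta h_i$. Hence $\mathbb E\Phi\le4\eta d$.
- Let $z_i'=z_i-\omega_ih_i\zeta_i$. This variable is independent of $\zeta_i$, so $\mathbb E\zeta_ir(z_i')=0$. Both $z_i$ and $z_i'$ have proxy $\frac32s^2$, so each leaves $[-\tau,\tau]$ with probability at most $2\eta^2$. The function $r$ is 1-Lipschitz and vanishes on that interval. By Cauchy–Schwarz,
$$\mathbb E\zeta_ir(z_i)\le\omega_ih_i\,\mathbb E\zeta_i^2\mathbf 1\{\max(|z_i|,|z_i'|)>\tau\}\le2\sqrt3\,\omega_ih_i\eta\le\eta h_i .$$
The fourth term thus contributes at most $\eta d$.

Altogether, $\mathbb E\log N_+\ge\Gamma+\frac12\operatorname{tr}Q-9\eta d$. Subtracting this from (1) proves the lemma. ∎

**From the ideal stage to the actual stage.** Let $\Delta_i=x_i^\top(\vartheta-\theta_{j+1})$. Given $\xi$ and $\theta_{j+1}$, the density of $\theta_j$ is proportional to $e^{-U-R}$, where $R=\sum_i\omega_iR_i$ and
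$$
R_i(\theta)=\ell(z_i+\Delta_i,\Delta_i+\xi_i)-\ell(\Delta_i,\Delta_i+\xi_i)-\ell(z_i,\xi_i).
$$
Let $\theta^+$ have density $e^{-U-\Phi}/N_+$, independently of the transcript given $\xi$. The center $\theta_{j+1}$ depends on the noise, and we use privacy to control this dependence.

**Lemma A.3.** *For both $\theta=\theta_j$ and $\theta=\theta^+$,*
$$|\mathbb ER(\theta)|\le\tfrac12\mathbb E\Phi(\theta)+241s^{-2}\,\mathbb E\Psi_{j+1}(\theta_{j+1}).$$

*Proof.* Changing $\xi_i$ changes $U$ by at most $2\omega_iK\tau\le\omega_iM^2$. So $\theta^+$ satisfies the same privacy bound as stage $j$. In both cases, the proof of Lemma A.1 shows that (F4) applies to $O=(\theta_{j+1},\theta)$ with $\epsilon=t$. Hence
$$
|\mathbb E[\zeta_i\mid O]|\le2t,\qquad \Pr[|\xi_i|>T_{j+1}\mid O]\le6\eta_{j+1}^3\le\eta_{j+1}.\tag{2}
$$
Drop the index $i$. The numbers $z$ and $\Delta$ are functions of $O$. It suffices to prove
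$$
|\mathbb E[R_i\mid O]|\le\tfrac18\chi_j(z)+241\chi_{j+1}(\Delta),\tag{3}
$$
since the lemma then follows by multiplying by $\omega_i$ and summing.

Put $A=[z+\Delta]_\tau-[\Delta]_\tau$ and $\kappa=[\Delta+\xi]_K-[\xi]_K$. Then
$$
R_i=\tfrac12\big(q(z+\Delta)-q(\Delta)-q(z)\big)-\kappa A-\zeta\,(A-[z]_\tau).\tag{4}
$$
Write $\bar z=\min(|z|,M)$, $\bar\Delta=\min(|\Delta|,M)$ and $m=\max(\bar z,\bar\Delta)$. Note that $\bar z^2=q_j(z)$ and $\bar\Delta^2\le q_{j+1}(\Delta)$.

*Case 1: $m\le\tau/2$.* Here $R_i=(\Delta-\kappa)z$. The number $\kappa$ lies between $0$ and $\Delta$, and equals $\Delta$ when $|\xi|\le T_{j+1}$. By (2), the left side of (3) is at most $\eta_{j+1}(\bar z^2+\bar\Delta^2)/2$. This gives (3).

*Case 2: $m>\tau/2$.* We bound the three terms of (4).

- Since $\min(|u-u'|,M)$ is a metric, $(\bar z-\bar\Delta)^2\le q(z+\Delta)\le(\bar z+\bar\Delta)^2$. The first term has magnitude at most $\bar z\bar\Delta$.
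- We have $|\kappa A|\le\min(|\Delta|,2K)\min(|z|,2\tau)$. This is at most $\bar z\bar\Delta$ if $|\Delta|\le M$, and at most $4K\tau\le\bar\Delta^2$ otherwise.
- By (2), the conditional mean of the third term has magnitude at most $6t\tau$. This is at most $m^2/16$, because $\tau\ge384t$.

The left side of (3) is therefore at most $2\bar z\bar\Delta+\bar\Delta^2+m^2/16$. If $\bar\Delta\le\bar z/48$, this is at most $\bar z^2/8$, and $|z|>\tau/2\ge\rho_j$. Otherwise $m\le48\bar\Delta$, so it is at most $241\bar\Delta^2$, and $|\Delta|>\tau/96=\rho_{j+1}$. Either way (3) holds. ∎

**Lemma A.4.** *For $1\le j\le J$, we have $\mathbb E\Psi_j(\theta_j)\le200\,\eta_js_j^2d$.*

*Proof.* For $j=J$, every $|x_i^\top\vartheta|$ is at most $s_J\le\rho_J$. Hence $\Psi_J(0)\le\eta_JtS\|\vartheta\|^2\le\eta_Js_J^2$.

For $j<J$, condition on $\xi$ and $\theta_{j+1}$. Let $N=\int e^{-U-R}$, and let $p$ and $p_+$ be the densities of $\theta_j$ and $\theta^+$. Two applications of (F2) give
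$$
-\log N_-\le-\log N-\int(R+\Phi)p,\qquad -\log N\le-\log N_++\int(R-\Phi)p_+ .
$$
All terms are finite, since each exponent is $-\lambda_0\|\theta\|^2$ plus a bounded function. Add the two inequalities, take expectations, and apply Lemmas A.2 and A.3:
$$
\tfrac12\mathbb E\Phi(\theta_j)\le15\eta_jd+482s_j^{-2}\,\mathbb E\Psi_{j+1}(\theta_{j+1}).
$$
Equivalently,
$$\mathbb E\Psi_j(\theta_j)\le120\eta_js_j^2d+3856\,\mathbb E\Psi_{j+1}(\theta_{j+1}).$$
Since $\eta_{j+1}s_{j+1}^2=10^{-4}\eta_js_j^2$ and $120+0.3856\cdot200<200$, the induction closes. ∎

**Decoding with knowledge of the features.** The next estimator is used only in the analysis.

**Lemma A.5.** *There is a function $\bar\theta(o,X)$, not depending on $(\vartheta,v)$, such that $\mathbb E\|\bar\theta-\vartheta\|_H^2\le Ct^2d$.*

*Proof.* For each $i$, consider the nested intervals
$$
I_{ij}=\bigcap_{l=j}^J\big[x_i^\top\theta_l-\rho_l,\ x_i^\top\theta_l+\rho_l\big].
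$$
Take the least $j$ for which $I_{ij}$ is nonempty, and let $\hat y_i$ be its point nearest to $x_i^\top\theta_1$.

Let $k$ be the least index with $x_i^\top\vartheta\in I_{ik}$. It exists because $J$ qualifies.

- If $k=1$, then $(\hat y_i-x_i^\top\vartheta)^2\le z_i(\theta_1)^2=\chi_1(z_i(\theta_1))/\eta_1$.
- If $k>1$, then $\hat y_i\in I_{ik}$ and $|z_i(\theta_{k-1})|>\rho_{k-1}$. Therefore
$$(\hat y_i-x_i^\top\vartheta)^2\le4\rho_k^2\le8\cdot10^4\rho_{k-1}^2\le8\cdot10^4\chi_{k-1}(z_i(\theta_{k-1})).$$

Let $\bar\theta$ minimize $\sum_ia_i(\hat y_i-x_i^\top\theta)^2$. Weighted least squares is an orthogonal projection, so
$$
\|\bar\theta-\vartheta\|_H^2\le t\sum_ia_i(\hat y_i-x_i^\top\vartheta)^2\le\frac{\Psi_1(\theta_1)}{\eta_1}+8\cdot10^4\sum_{j<J}\Psi_j(\theta_j).
$$
Apply Lemma A.4, noting that $\eta_js_j^2=C_0^2t^2\,100^{-2j}$. ∎

**Decoding privately.** Let $F(\vartheta,v)=\mathbb E\|\theta^\circ-\vartheta\|_H^2$ be the risk of Steps 2 and 3 under parameters $(\vartheta,v)$.

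If $(\vartheta,v)\sim\Pi$, then Step 3 samples from the true posterior. The pairs $(\theta^\circ,o)$ and $(\vartheta,o)$ then have the same law. By Lemma A.5,
$$
\int F\,d\Pi\le2\mathbb E\|\theta^\circ-\bar\theta\|_H^2+2\mathbb E\|\bar\theta-\vartheta\|_H^2=4\mathbb E\|\bar\theta-\vartheta\|_H^2\le Ct^2d .
$$

In the actual algorithm, Step 1 produces data with parameters
$$\vartheta=\theta^*/\gamma+W,\qquad v=\sigma_0^2/(2\sigma^2)+V .$$
The law of this pair has density at most $2(1+1/d)^d\le2e$ relative to $\Pi$. Also $\hat\theta-\theta^*=\gamma(\theta^\circ-\vartheta)$. Therefore
$$
\mathbb E\|\hat\theta-\theta^*\|_H^2\le2e\gamma^2\int F\,d\Pi\le C\sigma^2t^2 .
$$
Since $H=(tS/d)\Sigma_w\succeq I$, both expectation bounds follow. Markov's inequality gives the probability bound. ∎

### A.3 Proof of Theorem 3.5

**Upper bound.** The zero estimator has risk at most $B^2$. For the other term, take $t=2t_*$. This value is admissible, since $tS(t)\ge2d/\mu$ and $L(t)\le2L(t_*)$. Run Algorithm 1 and project its output onto the ball of radius $B$.

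We use the matrix Chernoff bound (Tropp, 2012). Let $H$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $r$, and let $\lambda_{\min}(\mathbb EH)\ge m$. Then $\Pr[\lambda_{\min}(H)\le m/2]\le de^{-m/(8r)}$.

For $H=(t/d)\sum_ia_ix_ix_i^\top$ we may take $r=t^2$ and $m=2$. Theorem 3.4 thus applies except with probability $de^{-1/(4t^2)}$. We have $d\le e^L$, $B/\sigma\le e^L$ and $3L\le1/(8t^2)$. The exceptional event therefore contributes at most
$$4B^2de^{-1/(4t^2)}\le4\sigma^2e^{-1/(8t^2)}\le32\sigma^2t^2 .$$

**Lower bound.** Write $t=t_*\le1$ and take $\sigma_0=\sigma$. Let $x$ be uniform on $\{0,1\}^d$ with probability $4\mu$, and zero otherwise. Then $\mathbb Exx^\top=\mu(I+\mathbf 1\mathbf 1^\top)$.

Let $k=\max(1,d-1)$. For $d\ge2$, let the columns of $A\in\mathbb R^{d\times k}$ be an orthonormal basis of $\mathbf 1^\perp$. For $d=1$, let $A=1$. The vector $\bar x=A^\top x$ satisfies $\mathbb E\bar x\bar x^\top\preceq2\mu I$ and $\Pr[\bar x\ne0]\le4\mu$. By Cauchy–Schwarz, for every vector $a$,
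$$
\mathbb E|a^\top\bar x|\le3\mu\|a\|.\tag{5}
$$

Set $\theta^*=Au$ and $h=B/\sqrt k$. Draw $u$ from the density
$$\varphi(u)=\prod_lh^{-1}\cos^2\big(\pi u_l/(2h)\big)\quad\text{on }[-h,h]^k .$$
Then $\|\theta^*\|\le B$ and $\mathbb E\|\nabla\log\varphi\|^2=\pi^2k^2/B^2$.

Given a private estimator $\hat\theta$, let $\hat u$ be the projection of $A^\top\hat\theta$ onto this cube. The worst-case risk of $\hat\theta$ is at least $\alpha^2:=\mathbb E\|\hat u-u\|^2$. The score of the data is $\sigma^{-2}\sum_iZ_i\bar x_i$. Since $\hat u$ is bounded and $\varphi$ vanishes on the boundary of the cube, integration by parts gives
$$
k=\mathbb E\langle\hat u-u,\nabla\log\varphi(u)\rangle+\sigma^{-2}\sum_i\mathbb E\langle\hat u-u,Z_i\bar x_i\rangle.\tag{6}
$$
The first term is at most $\alpha\pi k/B$. We split the sum, using $\mu S=d/t$.

- For $\varepsilon_i\le t$, apply (F4) to $(x_i,Z_i)$, conditionally on $u$. Since $Z_i\bar x_i$ is centered, (5) bounds the $i$th summand by $6\varepsilon_i\mu\sigma\alpha$. These summands total at most $6\sigma\alpha d/t$.
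- There are at most $S/t$ other indices. By Cauchy–Schwarz and independence, their total is at most $\alpha\sigma\sqrt{2\mu kS/t}\le2\sigma\alpha d/t$.

Since $d\le2k$, equation (6) gives $1\le\alpha\big(\pi/B+16/(\sigma t)\big)$. Hence $\alpha\ge\min(B,\sigma t)/20$. ∎

**A logarithmic condition is necessary.** We use a packing argument in the style of Hardt and Talwar (2010). Keep the same feature distribution, and let all budgets equal $\varepsilon\le1$.

The laws of one record under any two parameters are within total variation distance $4\mu$. Switching the law of one record therefore multiplies the probability of an output event by at most $1+4\mu(e^\varepsilon-1)\le e^{8\mu\varepsilon}$.

Suppose the worst-case risk is $\alpha^2$. The parameter ball contains at least $(B/(4\alpha))^d$ points at mutual distance greater than $4\alpha$. Under each of them, the output lies within $2\alpha$ of it with probability at least $3/4$. These events are disjoint, so
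$$\tfrac34\big(B/(4\alpha)\big)^de^{-8\mu n\varepsilon}\le1,\qquad\text{and hence}\qquad \alpha\ge\tfrac B6e^{-8\mu n\varepsilon/d}.$$
When privacy dominates, $\mu n\varepsilon/d=1/t_*$. An error of $C\sigma t_*$ then requires $1/t_*\ge\frac18\log\big(B/(6C\sigma t_*)\big)$.
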